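# A DIRECT PROOF OF THE GENERALIZED DUALITY THEOREM OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This note proves the generalized duality theorem of E. G. Gol'shtein (¹): if a convex programming problem in a normed space has a generalized plan, then its generalized value equals the value of the dual problem. The theorem is stated in (¹) without proof, and its linear case is due to Duffin (²). The customary proofs rest on the separation of convex sets or on conjugate functions, see (³⁻⁵). The proof below uses only Zorn's lemma. The conditions required of the Lagrange multiplier are written as a system of linear inequalities, and the multiplier is read off from a maximal consistent enlargement of that system. The same argument, together with the open mapping theorem, gives the theorem of (¹) on the generalized Slater condition. Fractional-convex problems are not considered.

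**1.** Suppose that $G$ is a nonempty convex set in a real linear space $E$, and that $G_1$ is a convex cone in a real normed space $E_1$. We write $y'\ge y''$ for $y'-y''\in G_1$. Let $f:G\to\mathbb R$ and $\Phi:G\to E_1$ be concave, the latter with respect to this order. Thus, by induction on the number of terms,

$$f\Big(\sum s_ix_i\Big)\ge\sum s_if(x_i),\qquad \Phi\Big(\sum s_ix_i\Big)\ge\sum s_i\Phi(x_i) \tag{1}$$

for every finite convex combination of points of $G$. All our cones contain zero; for $G_1$ this follows from the concavity of $\Phi$. No closedness, continuity or completeness is assumed.

The points $x\in G$ with $\Phi(x)\ge0$ are called **plans**, and $v$ denotes the supremum of $f$ over the plans. Let $G_1^*$ be the set of continuous linear functionals on $E_1$ that are nonnegative on $G_1$. The value $\tilde v$ of the **dual problem** is given by

$$\psi(\lambda)=\sup_{x\in G}\,[f(x)+\lambda(\Phi(x))],\qquad \tilde v=\inf_{\lambda\in G_1^*}\psi(\lambda).$$

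**2.** A sequence $X=\{x^{(k)}\}\subset G$ is a **generalized plan** if

$$\Phi(x^{(k)})+u^{(k)}\ge0\quad\text{for some } u^{(k)}\in E_1 \text{ with } |u^{(k)}|\to0,$$

and the limit $f(X)=\lim f(x^{(k)})$ exists in $[-\infty,+\infty]$. Denote the set of generalized plans by $\overline R$, and put $v'=\sup_{X\in\overline R}f(X)$.

**Theorem 1.** *If $\overline R\ne\emptyset$, then $v'=\tilde v$. The common value may be finite or infinite.*

The second theorem of (¹) is an immediate consequence.

**Theorem 2.** *If $\overline R\neq\emptyset$, the equalities $v=\tilde v$ and $v=v'$ are equivalent.*

**3.** Let $Y$ be a real linear space. We regard a pair $(y,t)\in Y\times\mathbb R$ as the inequality $\lambda(y)\le t$ for an unknown linear functional $\lambda$. Accordingly, a convex cone in $Y\times\mathbb R$ is called **consistent** if it contains no pair $(0,t)$ with $t<0$.

**Lemma.** *If a consistent cone $K$ projects onto the whole of $Y$, then there is a linear functional $\lambda$ on $Y$ such that $\lambda(y)\le t$ for all $(y,t)\in K$.*

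**Proof.** The union of a chain of consistent cones is a consistent cone. By Zorn's lemma, $K$ therefore lies in a maximal consistent cone $M$. Put

$$\lambda(y)=\inf\{t:\ (y,t)\in M\}.$$

For each $y$ there are pairs $(y,t)$ and $(-y,t')$ in $M$, and any two such pairs satisfy $t+t'\ge0$. Hence $\lambda$ is finite and $\lambda(0)=0$. Since $M$ is a convex cone, $\lambda$ is subadditive and positively homogeneous.

Fix $y$ and consider the cone generated by $M$ and the pair $(-y,-\lambda(y))$. Its elements with first component zero have the form $(0,\,t-s\lambda(y))$, where $s\ge0$ and $(sy,t)\in M$. Here $t\ge\lambda(sy)=s\lambda(y)$, so this cone is consistent. By maximality the pair already belongs to $M$, whence $\lambda(-y)\le-\lambda(y)$. Subadditivity gives the opposite inequality. Thus $\lambda$ is odd, and an odd, subadditive, positively homogeneous functional is linear. ∎

**4. Proof of Theorem 1.** For $\lambda\in G_1^*$ and $X\in\overline R$ we have $\psi(\lambda)\ge f(x^{(k)})-\lambda(u^{(k)})\to f(X)$. Hence $\tilde v\ge v'$.

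It remains to show that $\tilde v\le c$ for every real $c>v'$. There is a $\delta>0$ such that

$$x\in G,\quad |u|<\delta,\quad \Phi(x)+u\ge0\quad\Longrightarrow\quad f(x)\le c. \tag{2}$$

Otherwise the points violating (2) for $\delta=1,\frac12,\frac13,\dots$ would contain a subsequence that is a generalized plan with $f(X)\ge c$.

Consider the following system for $\lambda$:

$$\lambda(-z)\le0\quad(z\in G_1),\qquad \lambda(\Phi(x)+u)\le c-f(x)\quad(x\in G,\ |u|<\delta). \tag{3}$$

Every linear solution of (3) is nonnegative on $G_1$. It is bounded above on the ball $|u|<\delta$ (fix $x$), and so is continuous. It also satisfies $\psi(\lambda)\le c$ (put $u=0$). It therefore suffices to apply the lemma to the cone $K$ generated by the inequalities (3). This cone consists of the pairs

$$\Big(\sum s_i(\Phi(x_i)+u_i)-z,\ \ \sum s_i(c-f(x_i))\Big),\qquad s_i\ge0,\ \ x_i\in G,\ \ |u_i|<\delta,\ \ z\in G_1, \tag{4}$$

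the sums being finite.

*The cone is consistent.* Suppose the first component in (4) vanishes. If all $s_i=0$, so does the second. Otherwise we may assume $\sum s_i=1$. Put $x=\sum s_ix_i$ and $u=\sum s_iu_i$. Then $|u|<\delta$, and $\Phi(x)+u\ge z\ge0$ by (1). Hence $\sum s_if(x_i)\le f(x)\le c$ by (1) and (2), so the second component is nonnegative.

*The cone projects onto $E_1$.* Since $\overline R\neq\emptyset$, there are $x_0\in G$ and $|u_0|<\delta$ with $z_0=\Phi(x_0)+u_0\in G_1$. Given $y\in E_1$, choose $s>0$ with $|u_0+sy|<\delta$. Then $y=s^{-1}[\Phi(x_0)+(u_0+sy)-z_0]$ is the first component of a pair (4). ∎

**5.** The ball $|u|<\delta$ was needed only to make the projection full and the solution continuous. Under a regularity condition it can be dispensed with.

Let $E=E_{01}\times E_{02}$ and $E_1=E_{11}\times E_{12}$ be products of Banach spaces, and let $G=G_{01}\times G_{02}$ and $G_1=G_{11}\times G_{12}$ be split correspondingly. Suppose that

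$$\Phi(x_1,x_2)=\big(\Phi_1(x_1,x_2),\ \Phi_2(x_1)+Ax_2\big),$$

where $A:E_{02}\to E_{12}$ is a bounded linear operator. The following is Theorem 5 of (¹).

**Theorem 3.** *Suppose that $A$ is surjective and that $f$ and $\Phi$ are continuous in $x_2$ for each fixed $x_1$. Suppose also that some plan $x^*=(x_1^*,x_2^*)$ satisfies $\Phi_1(x^*)\in\operatorname{int}G_{11}$ and $x_2^*\in\operatorname{int}G_{02}$. Then $v=\tilde v$, and if $v<\infty$ the infimum in the dual problem is attained.*

**Proof.** Since $f(x^*)\le v\le v'\le\tilde v$, we may assume that $v$ is finite. In (2)–(4) take $c=v$ and allow only $u=0$. Then (2) holds by the definition of $v$, and $K$ is consistent as before.

For all sufficiently small $w\in E_{11}$ and $h\in E_{02}$, the point $x=(x_1^*,x_2^*+h)$ lies in $G$ and satisfies

$$f(x)\ge f(x^*)-1,\qquad \Phi(x)-(w,Ah)=\big(\Phi_1(x)-w,\ \Phi_2(x_1^*)+Ax_2^*\big)\in G_1.$$

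Consequently $K$ contains the pair $((w,Ah),\,v-f(x))$, whose second component is at most $v-f(x^*)+1$. A bounded linear surjection between Banach spaces is open, so the points $(w,Ah)$ fill a neighborhood of zero. Hence $K$ projects onto $E_1$, and the functional $\lambda$ given by the lemma is bounded above on this neighborhood. Thus $\lambda\in G_1^*$ and $\psi(\lambda)\le v$. ∎

**6.** The tools used above are classical. The lemma is a special case of the extension theorem of M. Riesz (⁶). Its proof adapts two known ways of proving the Hahn–Banach theorem: by cones, as in Kelley and Namioka (⁷), and by minimal sublinear functionals, as in König (⁸) and Simons (⁹). Treating a convex problem through an infinite linear system goes back to Duffin (³). The contribution of this note is the direct passage from a maximal cone to Theorem 1 by way of the system (3).

The shortest earlier proof known to us separates the point $(0,c)$ strictly from the closure of the set

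$$\{(y,t):\ y\le\Phi(x),\ t\le f(x)\ \text{for some }x\in G\}.$$

Written out in full, it consists of four steps:

- the Hahn–Banach extension theorem;
- the passage from it to strict separation through the Minkowski functional;
- the description of the closure by generalized plans;
- the exclusion of vertical hyperplanes, which in its usual form needs a separate argument when $v'=-\infty$.

The proof by conjugate functions (⁴) places the Fenchel–Moreau theorem on top of separation. Simons's method (⁹, ¹⁰) avoids vertical hyperplanes, but it first establishes a norm estimate, then builds an auxiliary sublinear functional, and then invokes the Hahn–Banach theorem.

In items 3 and 4 the third step survives as the choice of $\delta$. The other three are replaced by the lemma and the check that $K$ projects onto $E_1$. The coefficient of $f$ equals one from the outset, and $v'=-\infty$ is not a separate case.

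If the separation theorem is taken for granted, the earlier deduction is about as long as item 4, so the saving lies in the proof as a whole. This is the appropriate comparison, because the separation theorem is itself an instance of Theorem 1. Indeed, for a nonempty convex set $C\subset E_1$ take $G=C\times E_1$, $G_1=\{0\}$, $\Phi(x,w)=x-w$ and $f(x,w)=-|w|$. Theorem 1 then reads

$$\inf_{|\lambda|\le1}\ \sup_{x\in C}\lambda(x)=-\operatorname{dist}(0,C),$$

which strictly separates $0$ from $C$ whenever the distance is positive.

**7.** The definition of a generalized plan in (¹) does not say explicitly that $f(X)$ may be infinite. The value $+\infty$ has to be admitted, as the following example shows.

Let $G\subset\ell_1$ consist of the finitely supported nonnegative sequences with sum $1$. Let $E_1=\mathbb R$, $G_1=[0,\infty)$ and $\Phi(x)=-\sum x_i/i$. Put $f(x)=0$ if the support of $x$ contains only even indices, and otherwise let $f(x)$ be the largest index in the support. Since $f$ does not decrease when the support grows, it is concave.

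Along a generalized plan the largest index tends to infinity, so $f(X)$ is $0$ or $+\infty$. If only finite limits were allowed, we would have $v'=0$. But $\psi(\lambda)\ge n-\lambda/n$ for every odd $n$, so $\tilde v=+\infty$. Excluding the value $f(X)=-\infty$, on the other hand, would only strengthen the hypothesis of Theorem 1.

## CITED LITERATURE

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *Dokl. Akad. Nauk SSSR*, **172**, no. 5, 1007–1010 (1967).
2. R. J. Duffin, Infinite programs, in: *Linear Inequalities and Related Systems*, Princeton, 1956, pp. 157–170.
3. R. J. Duffin, Convex analysis treated by linear programming, *Math. Programming*, **4**, 125–143 (1973).
4. R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.
5. J. M. Borwein, A note on perfect duality and limiting Lagrangeans, *Math. Programming*, **18**, 330–337 (1980).
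6. M. Riesz, Sur le problème des moments. III, *Ark. Mat. Astr. Fys.*, **17**, no. 16 (1923).
7. J. L. Kelley, I. Namioka, *Linear Topological Spaces*, Van Nostrand, 1963, §3.
8. H. König, Some basic theorems in convex analysis, in: *Optimization and Operations Research* (B. Korte, ed.), North-Holland, 1982.
9. S. Simons, *From Hahn–Banach to Monotonicity*, Lecture Notes in Math., **1693**, 2nd ed., Springer, 2008.
10. S. Simons, The asymmetric sandwich theorem, arXiv:1108.5604 (2011), Theorems 4 and 7.
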